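# A short analysis of local search for facility location with uniform capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak and Williamson proved that local search with add, drop and swap operations is a $6(1+\epsilon)$-approximation algorithm, for $0<\epsilon<1$, for the metric facility location problem with uniform hard capacities and splittable demands. We give a short proof of their theorem for the same algorithm and the same stopping rule. We sort the facilities to be closed into lists and compare each one with its predecessor. The proof needs no supermodularity, no transshipment problem and no division into heavy and light facilities. The only outside fact it uses is that a flow decomposes into paths and cycles.

Additionally, we use the same decomposition to give a short proof of the sharper guarantee of $3(1+\epsilon)$ for this problem and algorithm, which is due to Aggarwal et al.

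## 1 Introduction

An instance of the *capacitated facility location problem* (CFLP) consists of a set $F$ of $n$ facilities, a set $D$ of clients, and a capacity $U>0$ common to all facilities. Facility $i$ can be opened at most once, at cost $f_i$. Client $j$ has demand $d_j$, which may be split among the open facilities, and each unit of it sent to $i$ costs $c_{ij}$. The task is to serve all demand, with at most $U$ units at each open facility, so that the *facility cost* plus the *service cost* is as small as possible. All data are nonnegative rationals.

Since the problem is NP-hard, one looks for an *$\alpha$-approximation algorithm*, a polynomial-time algorithm whose output costs at most $\alpha$ times the optimum. We treat only the metric case, in which $c$ is a symmetric function on pairs from $F\cup D$ that satisfies the triangle inequality.

Korupolu, Plaxton, and Rajaraman (KPR) [9] obtained a guarantee of $8+\epsilon$ for the heuristic that repeatedly adds, drops or swaps one facility. Chudak and Williamson (CW) [5] shortened the analysis and lowered the guarantee to $6(1+\epsilon)$. They use supermodularity to bound the service cost and to handle the cases in which one solution contains the other. To bound the facility cost, they separate heavy facilities from light ones and round a fractional transshipment for each class. The light class also requires a unit price for freeing capacity and a choice of primary facilities. Gupta and Gupta [8] retain this treatment of the facility cost in their extension to penalties.

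Our main contribution is a proof of the CW theorem that keeps their path decomposition and needs none of these devices. We give each facility to be closed a budget and place it in a sorted list. If two neighbors in a list fit into one facility, we drop the less loaded one into the other. If they do not, their budgets together pay for a swap. The two cases give the same inequality, and summing it bounds the facility cost.

Both ingredients have precedents. We group the facilities $i$ by the optimal facility $o$ that minimizes $c_{io}+f_o/U$, as Arya et al. [3] do for soft capacities, where one operation can replace a whole group by several copies of $o$. Pál, Tardos, and Wexler [10] sort sibling facilities by flow and let each borrow from its neighbor, in operations that open many facilities. What we believe is new is the comparison of two budgets, inequality (6) below, which makes single drops and swaps suffice.

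Aggarwal et al. [1] showed that local optima of the same heuristic are within a factor of 3 of optimal, and that this is tight. As a supplement we prove their upper bound, including the loss from the stopping rule. There we claim only the short presentation.

Gupta and Tangwongsan [7] simplified the local search analyses of several uncapacitated problems. Local search also gives constant guarantees for nonuniform capacities [10], including 5 in general [4] and $3+\epsilon$ when all opening costs are equal [6]. These capacitated algorithms use larger neighborhoods, so their guarantees do not apply to the heuristic studied here.

In Section 2 we describe the algorithm, state two lemmas, and derive the main theorem from them. The lemmas are proved in Sections 3 and 4. Section 5 proves the factor of 3 and is not needed for the main theorem.

## 2 The local search algorithm

### 2.1 Preliminaries

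For $S\subseteq F$, let $c_f(S)=\sum_{i\in S}f_i$, let $c_s(S)$ be the least cost of assigning all demand to $S$ within the capacities, and let $c(S)=c_f(S)+c_s(S)$. We call $S$ *feasible* if such an assignment exists, and otherwise put $c(S)=\infty$.

The algorithm maintains a feasible set $S$. For $i\in S$ and $o\in F-S$, it may *add* $o$, *drop* $i$, or *swap* $i$ for $o$, obtaining $S+o$, $S-i$, or $S-i+o$. Fix $0<\epsilon<1$ and a polynomial $p(n,\epsilon)\ge 8n/\epsilon$ in $n$ and $1/\epsilon$, as in CW. An operation is *admissible* if it lowers the cost by at least $c(S)/p(n,\epsilon)$. The algorithm performs admissible operations until none remains or the cost is zero. The cost falls geometrically, so the running time is polynomial [9].

For the rest of the paper, $S$ is a feasible set with no admissible operation and $S^*$ is an optimal solution. We write

$$A=S-S^*,\qquad B=S^*-S,\qquad \delta=c(S)/p(n,\epsilon).$$

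Thus every operation changes the cost by at least $-\delta$. We will prove the following two bounds, which are essentially Corollary 2.4 and Theorem 2.5 of CW.

**Lemma 2.1** $\quad c_s(S)\le c_s(S^*)+c_f(B)+|B|\delta.$

**Lemma 2.2** $\quad c_f(A)\le 3c_f(B)+2c_s(S)+2c_s(S^*)+|A|\delta.$

### 2.2 The main theorem

**Theorem 2.3** [CW [5], Theorem 2.6] Let $0<\epsilon<1$ and $p(n,\epsilon)\ge 8n/\epsilon$. A feasible set $S$ with no admissible operation satisfies

$$c(S)\le 6(1+\epsilon)\,c(S^*).$$

**Proof.** Applying Lemma 2.2 and then Lemma 2.1, we get

$$\begin{aligned}
c(S)&\le c_f(S\cap S^*)+3c_f(B)+3c_s(S)+2c_s(S^*)+|A|\delta\\
&\le 6c_f(S^*)+5c_s(S^*)+3n\delta .
\end{aligned}$$

The theorem follows because $3n\delta\le\frac{3\epsilon}{8}c(S)$ and $(1-\frac{3\epsilon}{8})(1+\epsilon)\ge1$. ■

## 3 Path decompositions and the service cost

### 3.1 A path decomposition

We compare $S$ with $S^*$ through the flow used by KPR and CW. Let $x$ and $x^*$ be cheapest assignments for $S$ and $S^*$, and let $\ell_i=\sum_j x_{ij}$ and $\ell_i^*=\sum_j x^*_{ij}$ be the *loads* of facility $i$. For each facility $i$ and client $j$, put flow $x_{ij}$ on the arc $(i,j)$ and flow $x^*_{ij}$ on the arc $(j,i)$. Both arcs have length $c_{ij}$. The net outflow is zero at each client and $\ell_i-\ell_i^*$ at facility $i$.

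Every nonnegative flow is a finite sum of weighted directed cycles and paths, where each path leads from a node of positive net outflow to a node of negative net outflow [2, Section 3.5]. Let $\mathcal P$ be such a family of paths and cycles for our flow. The paths starting at $i$ have total weight $\max(\ell_i-\ell_i^*,0)$. Those ending at $i$ have total weight $\max(\ell_i^*-\ell_i,0)\le U$, so every path ends in $S^*$.

**Notation 3.1** For $P\in\mathcal P$, let $w(P)$ be its weight and $c(P)$ its length. For $\mathcal Q\subseteq\mathcal P$, let $val(\mathcal Q)=\sum_{P\in\mathcal Q}w(P)c(P)$.

We will modify the assignment $x$ in two ways.

- *Rerouting along $\mathcal Q\subseteq\mathcal P$.* For each $P\in\mathcal Q$, subtract $w(P)$ from $x_{ij}$ for each arc $(i,j)$ of $P$, and add $w(P)$ to $x_{ij}$ for each arc $(j,i)$ of $P$. The result is nonnegative and still serves all demand. Each path shifts $w(P)$ units of load from its start to its end, and loads are otherwise unchanged. The load of $i$ therefore stays between $\ell_i$ and $\ell_i^*$, so no capacity is violated. We denote the change in service cost by $\Delta(\mathcal Q)$.

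- *Moving demand from facility $i$ to facility $k$.* By the triangle inequality this costs at most $c_{ik}$ per unit. Also $c_{ik}\le c(P)$ for any path $P$ between $i$ and $k$.

The function $\Delta$ is additive, $\Delta(\mathcal Q)\le val(\mathcal Q)$, and

$$\Delta(\mathcal P)=c_s(S^*)-c_s(S),\qquad val(\mathcal P)=c_s(S^*)+c_s(S). \tag{1}$$

### 3.2 The service cost

The following argument is standard; compare [9, 10].

**Proof of Lemma 2.1:** For $o\in B$, let $\mathcal P_o$ consist of the paths ending at $o$. Rerouting along $\mathcal P_o$ gives an assignment to $S+o$, so $f_o+\Delta(\mathcal P_o)\ge-\delta$. Let $\mathcal P'$ consist of the members of $\mathcal P$ that lie in no $\mathcal P_o$. Rerouting along $\mathcal P'$ gives an assignment to $S$, so $\Delta(\mathcal P')\ge0$ by the optimality of $x$. Add these inequalities and apply (1). ■

## 4 Analysis of the facility cost

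We will close each facility of $A$ in one trial operation, always starting from $S$ and $x$. The paths starting at $i\in A$ carry its entire load, and we name them as CW do.

**Definition 4.1** A path starting at $i\in A$ is a *swap path* if it ends in $B$, and a *transfer path* if it ends in $S\cap S^*$. Let $w_i$ be the total weight of the swap paths from $i$. Let $\mathcal T_i$ be the set of transfer paths from $i$, and let $t_i=val(\mathcal T_i)$.

Rerouting along $\mathcal T_i$ costs at most $t_i$, uses only facilities of $S$, and leaves $w_i\le U$ units at $i$.

**Proof of Lemma 2.2:** If $B=\emptyset$, then every $w_i$ is zero, so dropping $i$ shows that $f_i\le t_i+\delta$. Summing and using (1) gives the lemma.

Otherwise, for each $i\in A$ choose $o(i)\in B$ minimizing $c_{io}+f_o/U$, and give $i$ the *budget*

$$b_i=t_i+w_i\left(c_{i,o(i)}+\frac{f_{o(i)}}{U}\right).$$

For any swap path $P$ from $i$ to any $o\in B$, the term in parentheses is at most $c(P)+f_o/U$. The paths ending at $o$ weigh at most $U$ in total, so

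$$\sum_{i\in A}b_i\le val(\mathcal P)+c_f(B). \tag{2}$$

Fix $o\in B$, and list the facilities $i$ with $o(i)=o$ in nonincreasing order of $w_i$. Any of them can be swapped for $o$ by rerouting along $\mathcal T_i$ and moving the remaining $w_i$ units to $o$. Hence

$$f_i\le t_i+w_ic_{io}+f_o+\delta. \tag{3}$$

In particular, the first facility in the list satisfies

$$f_i\le b_i+f_o+\delta. \tag{4}$$

Now let $i$ be any later facility, and let $k$ be its immediate predecessor. If $w_i+w_k\le U$, we can drop $i$ by rerouting along $\mathcal T_i\cup\mathcal T_k$ and moving the remaining $w_i$ units from $i$ to $k$. Since $c_{ik}\le c_{io}+c_{ko}$ and $w_i\le w_k$, this gives

$$f_i\le t_i+t_k+w_ic_{io}+w_kc_{ko}+\delta. \tag{5}$$

If $w_i+w_k>U$, we instead use (3) together with $f_o\le (w_i+w_k)f_o/U$. In both cases,

$$f_i\le b_i+b_k+\delta. \tag{6}$$

Sum (4) and (6) over all the lists. Each $f_o$ appears at most once and each budget at most twice, so

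$$c_f(A)\le c_f(B)+2\sum_{i\in A}b_i+|A|\delta .$$

The lemma now follows from (2) and (1). ■

This completes the proof of Theorem 2.3.

## 5 A performance guarantee of 3

In this section we prove the upper bound of Aggarwal et al., using only Section 3.1 and Definition 4.1.

**Theorem 5.1** [Aggarwal et al. [1]] Under the hypotheses of Theorem 2.3, $c(S)\le 3c(S^*)+3n\delta$, and hence $c(S)\le3(1+\epsilon)c(S^*)$.

The trial operations change in two ways. A closed facility may spread its demand over several others, and a facility that is swapped in uses its leftover capacity to lower the service cost. As we recall it, this is the strategy of [1], although we have not compared the two proofs line by line. The pairing below is a variant of the client mapping of Arya et al. [3]. Light facilities, and the use of transfer paths to make room at them, come from KPR and CW.

Since the data are rational, we may take $x$, $x^*$ and the weights $w(P)$ to be rational. After rescaling the unit of demand and splitting members of $\mathcal P$ into copies, we may assume that $U$ is an integer and that every $w(P)$ equals 1.

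Define the *gain* $g(P)=\max(-\Delta(P),0)$ and the *loss* $h(P)=\max(\Delta(P),0)$, and extend both additively, so that $\Delta=h-g$. For $o\in B$, let $G_o$ be the total gain of the paths ending at $o$. By the optimality of $x$, only paths ending in $B$ can have positive gain, so $\sum_{o\in B}G_o=g(\mathcal P)$. Adding $o$ and rerouting along the paths of positive gain that end there shows that

$$\phi_o:=f_o-G_o+\delta\ge0. \tag{7}$$

Call $i\in A$ *light* if $w_i\le U/2$. At a light facility, the units of unused capacity and the transfer paths number $U-w_i\ge w_i$ in all. We can therefore give each swap path from $i$ its own *reserve*, which is either a unit of unused capacity at $i$ or a transfer path from $i$.

Choose a maximal collection of disjoint pairs $\{P,P'\}$ of swap paths that have the same end and start at different light facilities. We call $P'$ the *partner* of $P$. By maximality, all unpaired swap paths from light facilities to a given $o\in B$ have the same start.

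**Notation 5.2** Let $e(Q)$ denote the end of a path $Q$. For $i\in A$:

- $\mathcal R_i$ is the set of unpaired swap paths from $i$, and $r_i=|\mathcal R_i|$;
- $\mathcal X_i$ consists of $\mathcal T_i$, the paired paths from $i$, and the transfer paths that are reserves of their partners;
- $K_i=h(\mathcal X_i)+\sum_P c(P')$, where $P$ ranges over the paired paths from $i$.

**Lemma 5.3** For every $i\in A$,

$$f_i\le K_i+\delta+\sum_{Q\in\mathcal R_i}\left(c(Q)+\frac{G_{e(Q)}}{U}+\frac{\phi_{e(Q)}}{r_i}\right).$$

**Proof.** Reroute along $\mathcal X_i$. Then, for each paired path $P$ from $i$, move one unit from $e(P)=e(P')$ to the start of $P'$, where the reserve of $P'$ provides room for it. The total cost is at most $K_i$. The resulting assignment uses only $S$, respects the capacities, and leaves $r_i$ units at $i$. If $r_i=0$, dropping $i$ proves the lemma.

Otherwise, fix $Q\in\mathcal R_i$ and let $o=e(Q)$. At most $U$ paths end at $o$. Taking those of largest gain, we obtain a set $\mathcal G$ of at most $U-r_i$ of them, each of positive gain, with $g(\mathcal G)\ge(1-r_i/U)G_o$. Carry out the reassignment above with $\mathcal X_i\cup\mathcal G$ in place of $\mathcal X_i$. Since $h(\mathcal G)=0$, the rerouting costs

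$$h(\mathcal X_i\cup\mathcal G)-g(\mathcal X_i\cup\mathcal G)\le h(\mathcal X_i)-g(\mathcal G),$$

even if the two sets overlap.

The additional paths raise only the load of $o$, and they raise it to at most $U-r_i$. We can therefore move the at most $r_i$ units left at $i$ to $o$, at cost at most $r_ic(Q)$. Swapping $i$ for $o$ now gives

$$f_i\le K_i-\left(1-\frac{r_i}{U}\right)G_o+r_ic(Q)+f_o+\delta
=K_i+r_i\left(c(Q)+\frac{G_o}{U}\right)+\phi_o .$$

Averaging over $Q\in\mathcal R_i$ proves the lemma. ■

**Proof of Theorem 5.1:** We sum Lemma 5.3 over $i\in A$ and collect terms.

- Each path lies in at most two of the sets $\mathcal X_i$, so the losses total at most $2h(\mathcal P)$.
- The length of each swap path appears once, so the lengths total at most $val(\mathcal P)$.
- At most $U$ paths end at $o$, so $G_o$ has coefficient at most 1.
- The coefficient of $\phi_o$ is at most 3. A facility that is not light has $r_i=w_i>U/2$, so the paths to $o$ from all such facilities contribute at most 2. The unpaired paths to $o$ from light facilities lie in a single set $\mathcal R_i$, so they contribute at most 1.

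Using (7) and then (1), we obtain

$$\begin{aligned}
c_f(A)&\le 2h(\mathcal P)+val(\mathcal P)+g(\mathcal P)+3\big(c_f(B)-g(\mathcal P)+|B|\delta\big)+|A|\delta\\
&\le 3c_f(B)+2\Delta(\mathcal P)+val(\mathcal P)+3n\delta\\
&=3c_f(B)+3c_s(S^*)-c_s(S)+3n\delta .
\end{aligned}$$

Adding $c_f(S\cap S^*)+c_s(S)$ gives $c(S)\le3c(S^*)+3n\delta$. The term $3n\delta$ is absorbed as in Theorem 2.3. ■

## 6 Conclusion

Once the paths are in hand, the guarantee of $6(1+\epsilon)$ follows from one add for each facility of $S^*-S$ and one drop or swap for each facility of $S-S^*$. Uniform capacities enter the proof when we move the remaining demand of a closed facility to a single other facility. It would be interesting to know whether budgets and sorted lists can also shorten the analyses for nonuniform capacities, where that step is unavailable.
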